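# A Maximum Principle for Discontinuous Feedback Control of Degenerate Diffusions with Noisy Observed Variables

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper extends the constrained stochastic maximum principle of Kushner [1, Theorem 3] to arbitrary Borel feedback laws, for systems in which the observed variables are driven by nondegenerate noise. The closed loop version in [1, Section 7] needs a Lipschitz feedback, because the derivative of the feedback enters the linearized equation. Discontinuous feedback is left open there, and constraints on probabilities are only approximated.

We split the state as $x=(y,w)$. The controller sees a Borel function of the current value of $y$. The diffusion coefficient of $y$ is smooth, uniformly nondegenerate and free of the control, but it may depend on the hidden part $w$. The diffusion of $w$ may degenerate in any way, and the control may enter it as well as the whole drift. The coefficients are bounded, and the data have eight derivatives in $w$. The feedback, the drift, the diffusion of $w$, the cost and the constraints need only be Borel in $y$.

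Under these conditions we prove that every feedback gives a unique weak solution. We also prove that an optimal feedback satisfies a maximum principle whose adjoint is a continuous function of the state. Finitely many equality and inequality constraints are allowed, including $P\{y(t_i)\in A\}\le c$ for any Borel set $A$.

The closest results use one of three hypotheses.

- Fleming [3] treated measurable feedback of some components of the state when the whole system is uniformly parabolic. Our optimality condition has the form of his.
- Haussmann [4] obtained a constrained principle for measurable feedback from Girsanov's theorem. This requires the control to act in the range of the diffusion matrix.
- Li and Tang [6] and Tang [7] carried Peng's principle [5] over to partial observation. Their hidden state may be degenerate, but the observation must become a Brownian motion after a change of measure, so its volatility cannot depend on the hidden state.

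We need none of these, and the example in Section 2 violates all three. Principles for nonsmooth coefficients are given in [8], [9] for Lipschitz data and in [10], [11] for irregular drifts with additive noise. Degenerate equations with discontinuous drift are solved in [12], where the coefficients of the degenerate part are smooth, and in [13], where the discontinuity lies on a hypersurface. To my knowledge, the well-posedness theorem and the maximum principle below are both new.

The main step is an a priori estimate that never differentiates a rough coefficient in $y$. An energy inequality of the kind used for degenerate equations [14], [15] bounds the derivatives in $w$. Parabolic regularity in $y$ then recovers exactly the derivatives that this inequality loses. The remaining tools are classical: Krylov's estimate, Levi's parametrix, and the convex approximations of Neustadt [2] used in [1].

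We ask for more smoothness and boundedness than [1]. Unlike [4], [6], [7], we do not allow feedback with memory. Noiseless observations are not covered.

Section 2 states the problem and Section 3 collects the background. The backward equation is solved in Section 4, and in Section 5 for discontinuous terminal data. Section 6 constructs the variations, and Section 7 contains the maximum principle. Section 8 returns to the closed loop problem of [1].

## 2. Problem Formulation

**Notation.** We write $x=(y,w)\in R^r\times R^{n-r}$, with $1\le r\le n$. A prime on a vector or matrix denotes transpose, and $A:B=\sum A_{ij}B_{ij}$. The array $V_{xw}$ consists of the second derivatives of $V$ in which at least one differentiation is in $w$. The space $W^{2,1}_p$ consists of the functions with $V,V_x,V_{xx},V_t\in L^p$.

Let $B^j$ be the Banach space of Borel functions $\varphi$ on $R^n$ that are $C^j$ in $w$ for each $y$ and satisfy
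$$|\varphi|_j=\max_{|\alpha|\le j}\ \sup_x\frac{|\partial_w^\alpha\varphi(x)|}{1+|x|^2}<\infty .$$
No continuity in $y$ is required. Vector valued functions are treated componentwise.

**The System.** Let $z$ be a $d$ dimensional Brownian motion. On $[0,T]$ consider
$$dx=f(x,u,t)\,dt+\sigma(x,u,t)\,dz,\qquad \sigma(x,u,t)=\begin{pmatrix}\gamma(x,t)\\ \tau(x,u,t)\end{pmatrix},\tag{1}$$
where $\gamma$ has $r$ rows. The blocks of $a=\sigma\sigma'$ are $a^{yy}=\gamma\gamma'$, $a^{yw}=\gamma\tau'$ and $a^{ww}=\tau\tau'$.

**Assumptions.**

(I-1) The observation is $\eta(t)=\vartheta(y(t),t)$, where $\vartheta$ is a Borel map into a Euclidean space. The control sets $\mathscr U_t\subset R^{n_1}$ have a Borel graph. A *feedback* is any Borel function with $k(\eta,t)\in\mathscr U_t$, and it gives the control $u(t)=k(\eta(t),t)$. The law $\mu$ of $x(0)$ is chosen from a convex set $\mathscr M$ of laws with finite second moment. This set may consist of one point mass.

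(I-2) The matrix $\gamma$ is uniformly continuous in $(x,t)$ and $C^8$ in $x$. It is bounded together with these derivatives, and $\gamma\gamma'\ge c_0I$ for some $c_0>0$.

(I-3) The functions $f$ and $\tau$ are Borel, and $C^8$ in $w$. They are bounded together with these derivatives.

(I-4) Times $0=t_0<\dots<t_N=T$ are given. The $R^{1+l}$ valued Borel function $\ell$ satisfies $\sup_{u,t}|\ell(\cdot,u,t)|_8<\infty$. For each $i$, the function $q_i(x,e)$ has values in $R^{1+l}$, and $e\mapsto q_i(\cdot,e)$ is continuously differentiable from $R^n$ to $B^8$.

A superscript $k$ means that the feedback has been substituted, as in $f^k(x,t)=f(x,k(\vartheta(y,t),t),t)$. Put $L^kV=\frac12a^k:V_{xx}+f^k\cdot V_x$. Since $\gamma$ is free of the control, the difference $(L^{\bar k}-L^k)V$ involves only $V_x$ and $V_{xw}$.

**The Problem.** Theorem 1 will show that each pair $(k,\mu)$ determines the law of $x(\cdot)$. Define $G=(G_0,\dots,G_l)$ by
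$$G(k,\mu)=E\int_0^T\ell^k(x(t),t)\,dt+\sum_{i=0}^NE\,q_i\big(x(t_i),Ex(t_i)\big).\tag{2}$$
Given $J\subset\{1,\dots,l\}$, we minimize $G_0$ subject to
$$G_j\le0\quad(j\in J),\qquad G_j=0\quad(j\notin J,\ j\ge1).\tag{3}$$
We assume that an optimal pair $(\hat k,\hat\mu)$ exists. Its trajectory is $\hat x$, its observation is $\hat\eta$, and $\hat G=G(\hat k,\hat\mu)$.

**An Example.** Let $y$ be observed, let $\mathscr U_t=[0,1]$, and let
$$dy=(2+\tanh w)\,dz,\qquad dw=u\,dt,\qquad x(0)=0 .$$
The system is degenerate, and the control acts outside the range of $\sigma$. The feedbacks $0$ and $1$ give $y$ different quadratic variations, so they give it mutually singular laws.

Take the running cost $u\varphi(y)+(1-u)\varphi(-y)$, where $\varphi$ is smooth, bounded, zero for $y\le0$ and positive for $y>0$. The feedback $1_{\{y<0\}}$ has cost zero. No continuous feedback has cost zero, since $y$ changes sign.

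## 3. Known Estimates and a Multiplier Rule

**Krylov's Estimate** [16, Chapter 2, Section 3]. Let $y(\cdot)$ be an Itô process in $R^r$ with bounded coefficients and uniformly positive definite diffusion matrix. Then, for Borel $\varphi\ge0$,
$$E\int_0^T\varphi(y(t),t)\,dt\le C\|\varphi\|_{L^{r+1}(R^r\times[0,T])},\tag{4}$$
where $C$ depends only on $r$, $T$ and the bounds.

For $\varphi(x,t)$ continuous in $w$, let $[\varphi]_R$ be the norm of $\sup_{|w|\le R}|\varphi|$ in $L^{r+1}(\{|y|\le R\}\times[0,T])$. By (4), every solution of (1) satisfies
$$E\int_0^T1_{\{|x(t)|\le R\}}|\varphi(x(t),t)|\,dt\le C[\varphi]_R .\tag{5}$$
If $[\varphi]_{R+1}<\infty$, the mollifications of $\varphi$ in $(x,t)$ converge to $\varphi$ in $[\,\cdot\,]_R$, by continuity of translations.

**Parabolic Estimates** [17, Chapters II and IV]. Let $1<p<\infty$. Let $A(y,t)$ be bounded, uniformly continuous and uniformly positive definite, and let $b,c$ be bounded. If $\varphi\in W^{2,1}_p(R^r\times(t,T'))$ vanishes at time $T'\le T$, then
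$$\|\varphi\|_{W^{2,1}_p}\le C\,\|\varphi_t+\tfrac12A:\varphi_{yy}+b\cdot\varphi_y+c\varphi\|_p .\tag{6}$$
Here $C$ depends only on $p,r,T$, the bounds and the modulus of continuity. For $p>n+2$, the norm of $W^{2,1}_p(R^n\times(0,T))$ controls the suprema and a Hölder norm of $\varphi$ and $\varphi_x$.

Rescaling $y$ in the Calderón–Zygmund inequality $\|\varphi_{xx}\|_p\le C\|\Delta\varphi\|_p$ gives, for every $\delta>0$,
$$\|\varphi_{yw}\|_p\le\delta\|\varphi_{yy}\|_p+C_\delta\|\varphi_{ww}\|_p .\tag{7}$$

**The Multiplier Rule.** The next lemma is a standard finite dimensional form of the result of [2]. Let $\Sigma_M=\{s\in R^M:s_j\ge0,\ \sum s_j\le1\}$.

**Lemma 1.** *Let $\mathscr D\subset R^{1+l}$. Suppose that for any $D_1,\dots,D_M\in\mathscr D$ and all small $\epsilon>0$ there is a continuous map $\zeta_\epsilon$ from $\Sigma_M$ into the set of values of $G-\hat G$, with $\epsilon^{-1}\zeta_\epsilon(s)\to\sum s_jD_j$ uniformly as $\epsilon\to0$. Then there is a $\lambda$ such that $\lambda\cdot D\ge0$ for all $D\in\mathscr D$, and*
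$$\lambda\ne0,\qquad\lambda_0\ge0,\qquad\lambda_j\ge0\ \text{ and }\ \lambda_j\hat G_j=0\quad(j\in J).\tag{8}$$

**Proof.** Inactive inequalities remain satisfied along $\zeta_\epsilon$ for small $\epsilon$. Delete them and set their multipliers to zero. Let $K_0$ be the convex cone generated by the unit vectors $\mathbf e_j$, $j\in J\cup\{0\}$. Let $K$ be the convex cone generated by $K_0$ and $\mathscr D$. If $K$ is not the whole space, some $\lambda\neq0$ is nonnegative on $K$, and we are done.

Otherwise, represent all the vectors $\pm\mathbf e_j$ using $K_0$ and finitely many $D_1,\dots,D_M$. Splitting coordinates into positive and negative parts gives continuous, positively homogeneous maps $s(c)\ge0$ and $\pi(c)\in K_0$ with $\sum s_j(c)D_j+\pi(c)=c$.

Take $\delta>0$ so small that $s(c)\in\Sigma_M$ on the closed ball with center $-\delta\mathbf e_0$ and radius $\delta$. For small $\epsilon$, the map
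$$c\mapsto-\delta\mathbf e_0+c-\epsilon^{-1}\zeta_\epsilon(s(c))-\pi(c)$$
sends this ball into itself. At a Brouwer fixed point we have $\zeta_\epsilon(s(c))=-\epsilon(\delta\mathbf e_0+\pi(c))$. This gives a pair that satisfies (3) and has cost below $\hat G_0$, a contradiction. Q.E.D.

## 4. The Backward Equation

In the next lemma, $\sigma,b,c$ are smooth functions of $(x,t)$, bounded with all their derivatives, and the upper block $\gamma$ of $\sigma$ satisfies (I-2). Put $\mathscr LW=\frac12a:W_{xx}+b\cdot W_x$.

**Lemma 2.** *Let $j\in\{3,4\}$, let $p\ge4$ be even, and let $T'\le T$. Let $W$ be smooth and rapidly decreasing in $x$ with all its derivatives, uniformly in $t$, and suppose that*
$$W_t+\mathscr LW+cW+S=0\ \text{ on }R^n\times[0,T'],\qquad W(\cdot,T')=0 .$$
*Then*
$$\sum_{|\alpha|\le j-2}\|\partial_w^\alpha W\|_{W^{2,1}_p}\le C\sum_{|\alpha|\le j}\|\partial_w^\alpha S\|_p .\tag{9}$$
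*The constant depends only on $p$, $T$, the dimensions, the bounds and modulus in (I-2), and the bounds on $\partial_w^\alpha(b,c,\tau)$ for $|\alpha|\le j$.*

**Proof.** Let $U=(\partial_w^\alpha W)_{|\alpha|\le j}$ and $\tilde S=(\partial_w^\alpha S)_{|\alpha|\le j}$, and put
$$Q=\sum_{|\alpha|\le j-2}\ \sum_{|\beta|\le2}|\partial_x^\beta\partial_w^\alpha W| .$$
Then $|U|\le CQ$. Let $\sigma_i=(\gamma_i,\tau_i)$ be the $i$th column of $\sigma$. Write $X_i=\sigma_i\cdot\nabla$ and $|XU|^2=\sum_i|X_iU|^2$.

1°. *The equation for $U$.* Apply $\partial_w^\alpha$, $|\alpha|\le j$, to the equation. The term $\partial_w^\alpha(cW)$ is bounded by $CQ$. So is every term in which a derivative falls on $b$ or $a$, with one exception. When $|\alpha|=j$ there are terms $\frac12(\partial a):\varphi_{xx}$, where $\partial$ is a single derivative in $w$ and $\varphi$ is a $w$-derivative of $W$ of order $j-1$. For these,
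$$\tfrac12(\partial a):\varphi_{xx}=\sum_i\partial\sigma_i\cdot X_i\varphi_x=\sum_i\Big[\partial\tau_i\cdot X_i\varphi_w+X_i(\partial\gamma_i\cdot\varphi_y)-(X_i\partial\gamma_i)\cdot\varphi_y\Big].$$
The entries of $\varphi_w$ are entries of $U$, and $|\varphi_y|\le CQ$. Hence
$$U_t+\mathscr LU=\sum_iX_iR_i+R_0,\qquad|R_i|\le CQ,\qquad|R_0|\le C\big(Q+|XU|+|\tilde S|\big).\tag{10}$$

2°. *The energy inequality.* Put $v=|U|^p$ and $\mathscr E=\int|U|^{p-2}|XU|^2dx$. The chain rule and (10) give
$$-\frac d{dt}\int v\,dx+\frac p2\,\mathscr E\le\int\mathscr Lv\,dx-p\int|U|^{p-2}U\cdot\Big(\sum_iX_iR_i+R_0\Big)dx .\tag{11}$$
The divergence $\operatorname{div}\sigma_i=\operatorname{div}_y\gamma_i+\operatorname{div}_w\tau_i$ is bounded. After integrating $X_i$ by parts, the last term of (11) is therefore at most
$$C\int\big(|U|^{p-2}|XU|\,Q+Q^p+|\tilde S|^p\big)dx .\tag{12}$$

In $\int\mathscr Lv\,dx$, integrate the $a^{yy}$ term by parts twice in $y$ and the $a^{ww}$ term twice in $w$. Integrate the $b^w$ and $a^{yw}$ terms once in $w$. This gives
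$$\int\mathscr Lv\,dx\le C\int v\,dx+\int\tilde b\cdot v_y\,dx,\qquad\tilde b=b^y-\operatorname{div}_wa^{yw}.$$
We cannot integrate the last term by parts in $y$. Instead we use the identity
$$v_y=(a^{yy})^{-1}\Big(\sum_i\gamma_iX_iv-a^{yw}v_w\Big).$$
The first part contributes at most $C\int|U|^{p-1}|XU|\,dx$. The second contributes at most $C\int v\,dx$, after one more integration by parts in $w$. So $\int\mathscr Lv\,dx$ is also bounded by (12).

By Young's inequality, the first term of (12) is at most $\frac p8\mathscr E+C\int Q^pdx$. Absorbing $\mathscr E$ and integrating in time, we obtain
$$\|U(t)\|_p^p\le C\int_t^{T'}\big(\|Q(s)\|_p^p+\|\tilde S(s)\|_p^p\big)ds .\tag{13}$$

3°. *The derivatives in $y$.* In this step the norms are taken over $R^n\times(t,T')$. Let $\varphi=\partial_w^\alpha W$ with $|\alpha|\le j-2$. Then
$$\varphi_t+\tfrac12a^{yy}:\varphi_{yy}+b^y\cdot\varphi_y+c\varphi=-S_\alpha-a^{yw}:\varphi_{yw}-\tfrac12a^{ww}:\varphi_{ww}-b^w\cdot\varphi_w .$$
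Here $S_\alpha-\partial_w^\alpha S$ is a combination, with bounded coefficients, of $x$-derivatives of order at most two of the $\partial_w^{\beta}W$ with $|\beta|<|\alpha|$.

Apply (6) for each fixed $w$, take $p$th powers, and integrate in $w$. Then absorb $\varphi_{yw}$ by (7). The entries of $\varphi_w$ and $\varphi_{ww}$ are entries of $U$, so
$$\|\varphi\|_{W^{2,1}_p}\le C(\|S_\alpha\|_p+\|U\|_p).$$
Induction on $|\alpha|$ yields
$$\|Q\|_p\le C\sum_{|\alpha|\le j-2}\|\partial_w^\alpha W\|_{W^{2,1}_p}\le C\big(\|\tilde S\|_p+\|U\|_p\big).\tag{14}$$
Insert (14) into (13). Gronwall's inequality then bounds $\sup_t\|U(t)\|_p$ by the right side of (9), and (14) gives (9). Q.E.D.

We write $E^k_{x,t}$ for expectation under the feedback $k$ when the process starts from $x$ at time $t$.

**Theorem 1.** *Assume (I-1)–(I-3), and let $k$ be any feedback.*

*(a) For every initial time and initial law, (1) has a weak solution, and it is unique in law.*

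*(b) Let $j\in\{3,4\}$ and $T'\le T$, and let $S$ be Borel with $\sup_t|S(\cdot,t)|_j\le1$. Put*
$$V(x,t)=E^k_{x,t}\int_t^{T'}S(x(s),s)\,ds .$$
*For $|\alpha|\le j-2$, the function $\partial_w^\alpha V$ lies in $W^{2,1}_{p,\mathrm{loc}}$ for all finite $p$. This function and its gradient are bounded by $C(1+|x|^2)$ and are locally Hölder continuous on $R^n\times[0,T']$, with constants independent of $k$, $S$ and $T'$. Moreover, $V_t+L^kV+S=0$ a.e. Along any solution under any feedback $\bar k$,*
$$dV(x(t),t)=\big[(L^{\bar k}-L^k)V-S\big]dt+V_x'\sigma^{\bar k}\,dz .\tag{15}$$

**Proof.** Mollify $f^k$, $\sigma^k$ and $S$ in $(x,t)$, after extending them by their values at the ends of the time interval. Denote the results by a superscript $\epsilon$. For small $\epsilon$, the bounds in (I-2) and (I-3), the modulus of $\gamma$ and the bound on $S$ hold uniformly, up to a constant factor.

1°. *Existence.* The laws of the mollified diffusions are tight and satisfy (4) uniformly. Any limit law satisfies (4) for continuous $\varphi$ of compact support, and hence for Borel $\varphi$. So it satisfies (5).

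For $\varphi\in C_c^\infty(R^n)$ we have $[L^\epsilon\varphi-L^k\varphi]_R\to0$. By (5), we may replace $L^\epsilon\varphi$ and $L^k\varphi$ in the martingale identities by one continuous function $L^{\epsilon_0}\varphi$, with an error that is uniformly small for small $\epsilon,\epsilon_0$. Thus the limit law solves the martingale problem for $L^k$, which gives a weak solution.

2°. *A solution of the backward equation.* Define $V^\epsilon$ by the formula in (b) for the mollified data. By smooth dependence on the initial point [18], $V^\epsilon$ is a smooth solution of its backward equation, with derivatives of polynomial growth.

Fix $x_0$ and put $\rho(x)=(1+|x-x_0|^2)^{1/2}$. Then $W=e^{-\rho}V^\epsilon$ satisfies the equation of Lemma 2, with source $e^{-\rho}S^\epsilon$ and
$$b=f^\epsilon+a^\epsilon\rho_x,\qquad c=e^{-\rho}L^\epsilon e^{\rho}.$$
The required bounds are uniform in $\epsilon$ and $x_0$, and the right side of (9) is at most $C(1+|x_0|^2)$.

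Extend $W$ by zero to $t\in[T',T]$ and use the embedding quoted after (6). This gives all the bounds in (b) for $V^\epsilon$. A subsequence converges, locally uniformly and weakly in $W^{2,1}_{p,\mathrm{loc}}$, to a function $V$ with the same bounds. The coefficients converge boundedly a.e., so $V_t+L^kV+S=0$ a.e. and $V(\cdot,T')=0$.

3°. *Itô's formula.* The process $x(\cdot)$ need not have a density, so this step needs an argument. Both $V$ and $V_w$ lie in $W^{2,1}_{p,\mathrm{loc}}$ for large $p$. By Morrey's inequality in $w$, the derivatives $V_t$ and $V_{xx}$ have versions that are continuous in $w$ and have finite seminorms $[\,\cdot\,]_R$. With these versions, the backward equation holds for a.e. $(y,t)$ and *every* $w$.

Apply Itô's formula to mollifications of $V$ (extended in time by reflection), up to the exit time from a ball. The functions and their gradients converge uniformly on the ball. The other derivatives converge in $[\,\cdot\,]_R$. By (5) we may pass to the limit, and this gives (15).

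4°. *Uniqueness.* Take $\bar k=k$ and take expectations in (15). Every solution that starts from $(x,t)$ satisfies $E\int_t^{T'}S\,ds=V(x,t)$. This identifies $V$. Letting $S$ range over test functions, we see that all such solutions have the same one dimensional distributions. Since this holds for every $(x,t)$, uniqueness in law follows from [19, Theorem 6.2.3]. For a general initial law, condition on the initial point. Q.E.D.

## 5. Discontinuous Terminal Data

Two steps of Levi's parametrix construction reduce a rough terminal value to a source of the kind treated in Theorem 1.

**Theorem 2.** *Assume (I-1)–(I-3). Let $k$ be a feedback, let $h\in B^8$, and let $0<T'\le T$. Put $V(x,t)=E^k_{x,t}h(x(T'))$. Then $V$, $V_x$ and $V_{xw}$ are continuous on $R^n\times[0,T')$, and*
$$|V|+(T'-t)^{1/2}\big(|V_x|+|V_{xw}|\big)\le C|h|_8(1+|x|^2),\tag{16}$$
*with $C$ independent of $k$ and $T'$. On this set, $V$ and $V_w$ lie in $W^{2,1}_{p,\mathrm{loc}}$ for all finite $p$, and $V_t+L^kV=0$ a.e. As $t\uparrow T'$, $V(x,t)\to h(x)$ for a.e. $x$. For any solution under any feedback $\bar k$ with $E|x(t)|^2<\infty$,*
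$$Eh(x(T'))=EV(x(t),t)+E\int_t^{T'}(L^{\bar k}-L^k)V(x(s),s)\,ds .\tag{17}$$

**Proof.** 1°. *The frozen kernel.* Let $\mathscr N(\xi;\Gamma)$ be the centered Gaussian density on $R^r$ with covariance $\Gamma$. For $t<s$ put
$$\Gamma_{t,s}(x)=\int_t^sa^{yy}(x,v)\,dv,\qquad P_{t,s}\varphi(x)=\int\varphi(\bar y,w)\,\mathscr N(\bar y-y;\Gamma_{t,s}(x))\,d\bar y,$$
and let $Z^k_{t,s}\varphi=(\partial_t+L^k)P_{t,s}\varphi$. By (I-2) and scaling, for $|\beta|\le8$ and $|\nu|\le2$,
$$|\partial_x^\beta\partial_\xi^\nu\mathscr N(\xi;\Gamma_{t,s}(x))|\le C(s-t)^{-(r+|\nu|)/2}\exp\Big(-\frac{|\xi|^2}{C(s-t)}\Big).$$

The only term of $L^kP_{t,s}\varphi$ with two derivatives in $\xi$ has the kernel $\frac12a^{yy}(x,t):\mathscr N_{\xi\xi}$. It is cancelled by $\partial_tP_{t,s}\varphi$. Hence, for $j\le6$,
$$|P_{t,s}\varphi|_j\le C|\varphi|_j,\qquad|Z^k_{t,s}\varphi|_j\le\frac{C|\varphi|_{j+2}}{\sqrt{s-t}},\qquad|\nabla P_{t,s}\varphi|_1\le\frac{C|\varphi|_2}{\sqrt{s-t}} .\tag{18}$$

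2°. *An identity for rough functions.* We claim that, for $\varphi\in B^2$ and a solution under $\bar k$,
$$E\varphi(x(s))=EP_{t,s}\varphi(x(t))+E\int_t^sZ^{\bar k}_{v,s}\varphi(x(v))\,dv .\tag{19}$$
If $\varphi$ is continuous, apply Itô's formula to $P_{v,s}\varphi(x(v))$ and let $v\uparrow s$, using (18).

If $\varphi$ depends only on $y$, both sides of (19) are continuous under bounded pointwise convergence. So (19) holds for all bounded Borel functions of $y$. For the indicator of a Lebesgue null set the right side vanishes. Thus $y(s)$ has a density.

For general $\varphi\in B^2$, mollify in $y$. By equicontinuity in $w$, the mollifications converge to $\varphi$ for all $w$ and all $y$ outside one null set. The left side of (19) therefore converges. The right side converges by (18) and dominated convergence. This proves the claim.

3°. *The decomposition.* Define
$$V^0(t)=P_{t,T'}h,\qquad S^1(t)=Z^k_{t,T'}h,$$
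$$V^1(t)=\int_t^{T'}P_{t,s}S^1(s)\,ds,\qquad S^2(t)=\int_t^{T'}Z^k_{t,s}S^1(s)\,ds .$$
By (18), $|S^1(t)|_6\le C(T'-t)^{-1/2}|h|_8$. Since $\int_t^{T'}(s-t)^{-1/2}(T'-s)^{-1/2}ds=\pi$, it follows that $|S^2(t)|_4\le C|h|_8$. Let $V^2$ be the function given by Theorem 1(b) for the source $S^2$, with $j=4$.

Write $\delta L=L^{\bar k}-L^k$, so that $Z^{\bar k}=Z^k+\delta L\,P$. Along a solution under $\bar k$ we have
$$\begin{aligned}Eh(x(T'))&=EV^0(x(t),t)+E\int_t^{T'}(S^1+\delta L\,V^0)\,ds,\\ E\int_t^{T'}S^1\,ds&=EV^1(x(t),t)+E\int_t^{T'}(S^2+\delta L\,V^1)\,ds,\\ E\int_t^{T'}S^2\,ds&=EV^2(x(t),t)+E\int_t^{T'}\delta L\,V^2\,ds .\end{aligned}$$
The first line is (19). The second is (19) for $S^1(s)$, integrated in $s$. Here (18) justifies both Fubini's theorem and the application of $\delta L$ under the integral sign. The third line follows from (15).

Adding the three lines gives (17) for $V^0+V^1+V^2$. The case $\bar k=k$ shows that this sum is $V$. The continuity assertions, the bound (16) and the bound $\sup_t|V(\cdot,t)|_3<\infty$ now follow from (18) and Theorem 1. As $t\uparrow T'$, the functions $V^1$ and $V^2$ tend to zero, and $V^0\to h$ at each Lebesgue point of $h(\cdot,w)$.

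4°. *The equation.* Let $\chi(t)$ be smooth, with $\chi(T')=0$. By (17) with $\bar k=k$, we have $E^k_{x,t}V(x(s),s)=V(x,t)$. So $\chi V$ is the function of Theorem 1(b) for the source $-\dot\chi V$, with $j=3$. Taking $\chi=1$ on $[0,T'-\delta]$ gives the Sobolev regularity and the equation. Q.E.D.

## 6. The Convex Approximation

Put $\hat e_i=E\hat x(t_i)$, and let $q_{i,e}$ be the derivative of $q_i$ in its second argument. Define the $R^{1+l}$ valued functions
$$h_i(x)=q_i(x,\hat e_i)+\big[Eq_{i,e}(\hat x(t_i),\hat e_i)\big]x,$$
$$\mathbf V(x,t)=E^{\hat k}_{x,t}\Big[\int_t^T\ell^{\hat k}(x(s),s)\,ds+\sum_{t_i>t}h_i(x(t_i))\Big],\tag{20}$$
$$\Delta^k=(L^k-L^{\hat k})\mathbf V+\ell^k-\ell^{\hat k}.$$
By Theorems 1 and 2, $\Delta^k$ is Borel and continuous in $w$, and
$$|\Delta^k(x,t)|\le C(1+|x|^2)\sum_{t_i>t}(t_i-t)^{-1/2}\qquad(t<T).\tag{21}$$
For $\mu\in\mathscr M$ and any feedback $k$, define
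$$D(k,\mu)=\int\big(\mathbf V(\cdot,0)+h_0\big)\,d(\mu-\hat\mu)+E\int_0^T\Delta^k(\hat x(t),t)\,dt .$$

**Theorem 3.** *Assume (I-1)–(I-4). The set $\mathscr D$ of all vectors $D(k,\mu)$ satisfies the hypothesis of Lemma 1.*

**Proof.** Fix pairs $(k_j,\mu_j)$, $j=1,\dots,M$. For $s\in\Sigma_M$ put $\mu^s=\hat\mu+\sum s_j(\mu_j-\hat\mu)$.

Divide $[0,T]$ into $m$ equal cells. In each cell, mark off consecutive intervals of relative lengths $s_1,\dots,s_M$. Let $A_j^{s,m}$ be the union of the $j$th intervals. Let the feedback $k^{s,m}$ equal $k_j$ at times in $A_j^{s,m}$ and $\hat k$ at all other times. Write $E^{s,m}$ for expectation under $(k^{s,m},\mu^s)$. The value $s=0$ gives the optimal pair.

1°. *Continuity.* The feedbacks $k^{s,m}$ and $k^{\bar s,m}$ differ on a set of times of measure at most $C|s-\bar s|$. So (16) and (17) give
$$|E^{s,m}h(x(t))-E^{\bar s,m}h(x(t))|\le C|h|_8\,|s-\bar s|^{1/2},\tag{22}$$
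uniformly in $m$ and $t$. By (I-4), $G(k^{s,m},\mu^s)$ is therefore continuous in $s$.

2°. *The linearized functional.* Let $\Lambda$ be defined as in (2), with $h_i(x(t_i))$ in place of $q_i$. Write $\delta\Lambda=\Lambda(k^{s,m},\mu^s)-\Lambda(\hat k,\hat\mu)$. By (15) and (17),
$$\delta\Lambda=\sum_js_j\int\big(\mathbf V(\cdot,0)+h_0\big)\,d(\mu_j-\hat\mu)+\sum_j\int_{A_j^{s,m}}\psi_j^{s,m}(t)\,dt,\tag{23}$$
where $\psi_j^{s,m}(t)=E^{s,m}\Delta^{k_j}(x(t),t)$.

For each $j$ and $\delta>0$ there is a smooth function $\tilde\Delta$ of compact support such that
$$E^{s,m}\int_0^T|\Delta^{k_j}-\tilde\Delta|(x(t),t)\,dt\le\delta\qquad\text{for all }s,m.\tag{24}$$
Indeed, the variables $\sup_t|x(t)|^2$ are uniformly integrable over $s$ and $m$. By (21) we may therefore cut off large $|x|$, and times near the $t_i$, with a uniformly small error. We then mollify and use (5).

By Itô's formula, the functions $t\mapsto E^{s,m}\tilde\Delta(x(t),t)$ are uniformly bounded and uniformly Lipschitz. Together with (24), this shows that the family $\{\psi_j^{s,m}\}$ is totally bounded in $L^1(0,T)$. From (22) and (24) we also get
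$$\sup_m\|\psi_j^{s,m}-\psi_j^{0,m}\|_{L^1}\to0\qquad\text{as }s\to0 .\tag{25}$$

For each $\psi\in L^1(0,T)$ we have $\int(1_{A_j^{s,m}}-s_j)\psi\,dt\to0$ as $m\to\infty$, uniformly in $s$. This is clear for continuous $\psi$, and it follows in general by density. The convergence is uniform on totally bounded sets of $\psi$.

We can therefore choose $m=m(\epsilon)$ so large that replacing each $1_{A_j^{s,m}}$ by $s_j$ changes (23) by at most $\epsilon^2$. Then (25) gives
$$\delta\Lambda=\sum_js_jD(k_j,\mu_j)+o(\epsilon),\qquad\text{uniformly for }s\in\epsilon\Sigma_M.\tag{26}$$

3°. *The dependence on the means.* Repeat 2° with no running cost and with the single terminal function $x$ at time $t_i$. After increasing $m(\epsilon)$, this shows that $e_i=E^{s,m}x(t_i)$ satisfies $e_i-\hat e_i=O(\epsilon)$ on $\epsilon\Sigma_M$. By (I-4),
$$G(k^{s,m},\mu^s)-\hat G-\delta\Lambda=\sum_i\big[E^{s,m}q_{i,e}(x(t_i),\hat e_i)-Eq_{i,e}(\hat x(t_i),\hat e_i)\big](e_i-\hat e_i)+o(\epsilon).$$
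The bracket is $O(\epsilon^{1/2})$ by (22). In view of (26), the map $\zeta_\epsilon(s)=G(k^{\epsilon s,m(\epsilon)},\mu^{\epsilon s})-\hat G$ has the required properties. Q.E.D.

## 7. The Maximum Principle

Our multipliers have the opposite sign to those of [1], so the Hamiltonian is minimized.

**Theorem 4.** *Assume (I-1)–(I-4), and let $(\hat k,\hat\mu)$ be optimal. Then there is a vector $\lambda$ satisfying (8) such that $V=\lambda\cdot\mathbf V$, with $\mathbf V$ given by (20), has the following properties.*

*(a) The adjoint equation. On each set $R^n\times[t_{i-1},t_i)$, the functions $V$, $V_x$ and $V_{xw}$ are continuous, and $V,V_w\in W^{2,1}_{p,\mathrm{loc}}$ for all finite $p$. Almost everywhere,*
$$V_t+L^{\hat k}V+\lambda\cdot\ell^{\hat k}=0,\qquad V(\cdot,t_i-)=V(\cdot,t_i)+\lambda\cdot h_i\quad(i\ge1),\qquad V(\cdot,T)=0 .$$

*(b) The minimum condition. Define*
$$H(x,u,t)=\lambda\cdot\ell+V_x\cdot f+(\gamma\tau'):V_{yw}+\tfrac12(\tau\tau'):V_{ww},$$
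*and let $\bar H(\eta,u,t)$ be the mean of $H(\hat x(t),u,t)$ under the conditional law of $\hat x(t)$ given $\hat\eta(t)=\eta$. For almost every $t$, w.p.1,*
$$\bar H\big(\hat\eta(t),\hat k(\hat\eta(t),t),t\big)=\min_{u\in\mathscr U_t}\bar H(\hat\eta(t),u,t).\tag{27}$$

*(c) Transversality. The law $\hat\mu$ minimizes $\int(V(\cdot,0)+\lambda\cdot h_0)\,d\mu$ over $\mathscr M$.*

**Proof.** Lemma 1 and Theorem 3 give a $\lambda$ that satisfies (8) and $\lambda\cdot D(k,\mu)\ge0$ for all pairs $(k,\mu)$. Part (a) follows from Theorems 1 and 2. Part (c) is the case $k=\hat k$.

For (b), disintegrate the measure $P\{\hat x(t)\in dx\}\,dt$ with respect to $(\eta,t)=(\vartheta(y,t),t)$, and let $\nu$ be the image measure. This gives a Borel version of $\bar H$. Since $H$ obeys a bound of the form (21) uniformly in $u$, the function $\bar H$ is finite for all $u$ outside one $\nu$-null set. The case $\mu=\hat\mu$ reads
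$$\int\big[\bar H(\eta,k(\eta,t),t)-\bar H(\eta,\hat k(\eta,t),t)\big]d\nu\ge0\qquad\text{for every feedback }k.\tag{28}$$

Consider the set of $(\eta,t,u)$ with $u\in\mathscr U_t$ and $\bar H(\eta,u,t)<\bar H(\eta,\hat k(\eta,t),t)$. It is Borel. By the Jankov–von Neumann theorem [20, Theorem 18.1], it has a universally measurable selector on its projection to $(\eta,t)$.

If that projection had positive $\nu$-measure, the selector would be Borel on some Borel subset of positive measure. Using the selector there, and $\hat k$ elsewhere, would give a feedback that violates (28). So the projection is $\nu$-null, which is (27). Q.E.D.

## 8. Strong Solutions and the Original Closed Loop Problem

In [1] the diffusion is uncontrolled, and solutions are built on a given Brownian motion. This remains possible for Borel feedback. The proof uses Zvonkin's transformation [21] and the maximal function argument of [22].

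**Theorem 5.** *Assume (I-1)–(I-3). Suppose also that $\tau$ is free of $u$ and is Lipschitz in $x$, uniformly in $t$. Then, for every feedback, (1) has a pathwise unique strong solution.*

**Proof.** By Theorem 1 and the Yamada–Watanabe theorem, it suffices to prove pathwise uniqueness. Fix $R$ and $T'$. Let $\psi$ be the vector function of Theorem 1(b) for the source $f^k$. By (15), $\Psi=x+\psi$ satisfies $d\Psi=(I+\psi_x)\sigma\,dz$ along every solution.

The matrix $\psi_x$ is Hölder continuous and vanishes at time $T'$. So there is a $\delta>0$, independent of $T'$, such that $|\psi_x|\le\frac12$ for $|x|\le R$ and $T'-\delta\le t\le T'$.

By step 3° of Theorem 1, the function $1_{\{|y|\le5R\}}\sup_{|w|\le R}|\psi_{xx}|$ lies in $L^{2r+2}(dy\,dt)$. So does its Hardy–Littlewood maximal function in $y$, which we call $F$. The pointwise maximal inequality for Sobolev functions (see [22]) and the local bound on $\psi_{xw}$ give, for a.e. $t$ and all $|x|,|\bar x|\le R$,
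$$|\psi_x(x,t)-\psi_x(\bar x,t)|\le C|x-\bar x|\,\big(1+F(y,t)+F(\bar y,t)\big).$$

Let $x$ and $\bar x$ be solutions with the same noise and initial value, stopped when either leaves the ball of radius $R$. Suppose that they agree up to time $(T'-\delta)^+$. By (4), the process
$$A(t)=\int_0^t\big(1+F(y(s),s)+F(\bar y(s),s)\big)^2ds$$
is finite up to the stopping time. On $[(T'-\delta)^+,T']$, the stopped difference $Y=\Psi(x,t)-\Psi(\bar x,t)$ is a local martingale that starts from zero. It satisfies $|x-\bar x|\le2|Y|$ and $d\langle Y\rangle\le C|Y|^2dA$.

Hence $e^{-CA}|Y|^2$ is a nonnegative local supermartingale that starts from zero, and so $Y=0$. Advance $T'$ in steps of length $\delta$, and then let $R\to\infty$. Q.E.D.

Now consider the system of [1, Section 7],
$$dx=f(x,u,t)\,dt+\sigma(x,t)\,dz,\qquad u(t)=k(g(x(t),t),t),\tag{29}$$
where $g$ is $R^r$ valued and of class $C^{2,1}$.

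**Corollary.** *Suppose that $f,\sigma,g_t,g_x,g_{xx}$ are Borel, $C^8$ in $x$, and bounded together with these derivatives. Suppose that $g_x\sigma$ is uniformly continuous and that*
$$g_x\sigma\sigma'g_x'\ge c_0I\qquad\text{for some }c_0>0.$$
*Let the control sets and initial laws be as in (I-1). Let the cost and constraints satisfy (I-4) as functions of $(y,w)=(g(x,t),x)$.*

*Then (29) has a unique strong solution for every Borel feedback. For an optimal pair there is a $\lambda$ satisfying (8) such that (27) holds with $\hat\eta(t)=g(\hat x(t),t)$ and*
$$H=\lambda\cdot\ell+p\cdot f,\qquad p(x,t)=\nabla_x\big[V(g(x,t),x,t)\big].$$
*The function $p$ is continuous on each $R^n\times[t_{i-1},t_i)$.*

**Proof.** Take $w=x$, and adjoin $y=g(x,t)$ with the equation given by Itô's formula. The enlarged system has $\gamma=g_x\sigma$ and $\tau=\sigma$, both evaluated at $w$. It satisfies the hypotheses of Theorems 4 and 5. Each of its solutions with $y(0)=g(w(0),0)$ has $y(t)=g(w(t),t)$ for all $t$, so the two problems are equivalent. The part of its Hamiltonian that depends on $u$ is $\lambda\cdot\ell+(V_w+g_x'V_y)\cdot f$. Q.E.D.

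Suppose that the closed loop coefficients and the data are continuously differentiable in $x$, with bounded derivatives. Then (20) may be differentiated under the expectation. This shows that $p(\hat x(t),t)$ is, up to sign, the conditional mean given $\hat x(t)$ of Kushner's adjoint, which is built from $f_x+f_u\hat u_x$. The Corollary shows that this conditional adjoint persists when $\hat u_x$ has no meaning.

Neither structural condition on $\gamma$ can simply be dropped, because the functional (2) may then be undefined. If $dy=u\,dt$, the feedback equal to $1$ for $y\le0$ and to $-1$ for $y>0$ admits no solution from $y(0)=0$. If $\gamma$ may depend on the control, any bounded, uniformly elliptic Borel diffusion matrix can arise, and uniqueness in law can fail for $r\ge3$ [23].
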